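# Spectral Methods for Ranking with Uncompared Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion RankCentrality spreads the result of each pairwise comparison to items with similar features, so it can rank items that were never compared. We ask whether such items come for free, and show that they do not. We approximate the output by that of a noiseless Markov chain in which each loss is discounted by an explicit factor. For $n$ items on a $d$-dimensional grid and $m$ comparisons, we identify the limit of the algorithm. It contains a hidden regularizer of strength at least $m_*/m$, where $m_*$ has order $1$ for $d=1$, $\log n$ for $d=2$, and $n^{1-2/d}$ for $d\ge3$. The algorithm can be tuned to be consistent exactly when $m/m_*\to\infty$. When $m=O(m_*)$, there is a fixed score function for which every tuning misorders a constant fraction of all pairs. Diffusing along a space-filling order removes this threshold.

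## 1 Introduction

Suppose that a streaming service has collected a few thousand comparisons between films, and that the quality of a film depends continuously on a few features. The service now enlarges its catalog a thousandfold without collecting more data. The new films have the same kinds of features as the old ones, and the function to be learned has not changed. One would expect the ranking to remain about as good.

We study this situation in the Bradley–Terry–Luce (BTL) model. Item $i$ has a score $w_i>0$, and $j$ beats $i$ with probability $w_j/(w_i+w_j)$. Varma, Jain and Gilbert (2020) proposed *Diffusion RankCentrality* for scarce data. It alternates a Markov step from losers to winners with a step between similar items, and returns the stationary distribution. Scoring uncompared items was one of their motivations. We show that these items also change what the algorithm learns about all the others.

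Our contributions are as follows.

1. For general features, we approximate the random output by an explicit deterministic vector (Theorem 1), and determine the bias of that vector up to constants (Proposition 2). The approximation applies when $m$ is much smaller than $n$.
2. On a grid, we find the continuum limit, including the critical regime (Theorem 4). We deduce the sample complexity for consistency, over all kernel widths and decay parameters, with no logarithmic gap (Theorem 5).
3. We show that the same algorithm, run on a one-dimensional ordering of the features, needs only $m\to\infty$ (Corollary 6).

## 2 Related Works

RankCentrality is due to Negahban, Oh and Shah (2017). Entrywise guarantees were obtained by Chen, Fan, Ma and Wang (2019), and for general graphs by Yang and Ma (2026). These results need a connected comparison graph, so $m\ge n-1$. Niranjan and Rajkumar (2017) and Saha and Rajkumar (2018) go below this barrier with other estimators and linear feature models. Varma et al. analyze uniform teleportation and leave bounds for diffusion as future work. Chau, Cucuringu and Sejdinovic (2020) use the diffusion method as an empirical baseline. We know of no published sample complexity bound for it.

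The closest mathematical work concerns Laplacian semi-supervised learning. On a random geometric graph of range $\varepsilon$, Calder, Slepčev and Thorpe (2020) show, under conditions on $\varepsilon$, that harmonic extension is well posed with $m\gg n\varepsilon^2$ labels and degenerates with $m\ll n\varepsilon^2$. At $\varepsilon=n^{-1/d}$ this is the exponent we find for $d\geq 3$. Their problem has noiseless labels and a variational principle. Ours is a nonreversible chain with random directed shortcuts, and we also identify the limit at the threshold. Our limit far below the threshold is analogous to Poisson learning (Calder, Cook, Thorpe and Slepčev, 2020).

The mechanism is familiar from diffusion among many small absorbers (Rauch and Taylor, 1975; Cioranescu and Murat, 1982). We borrow the idea of isolating each absorber's interaction with itself from that literature; see Figari, Orlandi and Teta (1985). The addition of a reaction time and a search time goes back to Collins and Kimball (1949). Here absorbed mass reappears at the winner and may be absorbed again, and the main task is to control this feedback.

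## 3 Regularized Spectral Methods

We observe $m$ independent comparisons. A pair is drawn from a distribution $\mu$, and its outcome follows the BTL model. The loser $\ell_k$ and winner $v_k$ of comparison $k$ therefore have law
$$q_{ij}=\mathbb P(\ell_k=i,\ v_k=j)=\mu_{ij}\frac{w_j}{w_i+w_j},\qquad i\ne j.$$
We normalize $\sum_iw_i=1$ and put $b=\max_{i,j}w_i/w_j$. Distributions are row vectors, and $|\cdot|_1$ is the $\ell_1$ norm. Define
$$\hat Q=I+\frac1m\sum_{k=1}^m e_{\ell_k}(e_{v_k}-e_{\ell_k})^T,\qquad Q=\mathbb E\hat Q.$$
Detailed balance gives $wQ=w$.

Let $K$ be a stochastic matrix with positive entries and nonnegative eigenvalues, reversible with respect to a distribution $p$. For $\lambda\in(0,1]$, put $D=(1-\lambda)I+\lambda K$. The algorithm returns the stationary distribution $\hat w$ of $\hat QD$, which is unique because $\hat QD$ is positive.

Diffusion RankCentrality takes $K_{ij}\propto\exp(-\|x_i-x_j\|^2/\sigma^2)$, normalized by rows, where $x_i$ is the feature vector of item $i$. In this case $p$ is a kernel density estimate of the features. The plain version has $\lambda=1$, and the decayed version of Varma et al. has $\lambda=m^{-1/2}$.

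**Problem.** Describe $\hat w$ when most items appear in no comparison.

### 3.1 Warm-up: A Single Comparison

Let $\Pi=\mathbf 1p$ and $Z=\sum_{t\ge1}(D^t-\Pi)$. Stationarity says that $\hat w(I-D)=\hat w(\hat Q-I)D$. Multiplying by $\sum_{t\geq0}(D^t-\Pi)$ gives
$$\hat w=p+\hat w(\hat Q-I)Z.\tag{1}$$
Suppose we keep just one term of $\hat Q-I$, in which $\ell$ loses to $v$. Then (1) gives
$$\hat w_\ell=\frac{p_\ell}{1+(Z_{\ell\ell}-Z_{v\ell})/m}.$$
The comparison drains its own loser, and so carries less mass than its weight $1/m$ suggests. The effect is large when the diffusion returns to $\ell$ more than $m$ times before it mixes.

## 4 Screening in Regularized RankCentrality

**Can items that nobody compared spoil the ranking?** The warm-up suggests discounting the losses of item $i$ by
$$\theta_i=\frac1{1+Z_{ii}/m}.$$
Let $\bar Q=I+\operatorname{diag}(\theta)(Q-I)$, and let $\bar w$ be the stationary distribution of $\bar QD$. Put $\alpha_i=p_i\theta_i$ and $\alpha=\max_i\alpha_i$. We assume that, for some $\Lambda\geq1$,
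$$\Lambda^{-1}p_ip_j\le q_{ij}\le\Lambda p_ip_j\quad(i\neq j),\qquad \alpha_i\ge\alpha/\Lambda.\tag{2}$$
In this section and in Appendix A, constants $C$ depend only on $\Lambda$. For an integer $T\ge0$, define
$$r_T=\frac\alpha\lambda(1-\lambda+T),\qquad s_T=\frac\alpha\lambda\max_i\sum_{t>T}\Big(\frac{(K^t)_{ii}}{p_i}-1\Big).$$
These measure the short-time and long-time parts of the diffusion.

**Theorem 1.** *Fix $\delta\in(0,1)$ and integers $0\le T'\le T$, and let*
$$\eta=\frac1\delta\left[(1+s_T)^2\,r_{T'}+\frac{s_{T'}(1+s_{T'})}{\sqrt m}\right].$$
*If $r_T\le\delta/C$ and $\eta\le1/C$, then $|\hat w-\bar w|_1\le C\eta$ with probability at least $1-\delta$.*

*Proof outline.* We write (1) as a linear system for the masses carried by the comparisons. Its diagonal produces $\theta$. Short-time interactions between different comparisons are bounded by sums over simple paths, and long-time interactions obey a law of large numbers. A Doeblin bound then converts these estimates into a bound on $\hat w-\bar w$. Appendix A has the full proof.

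The stationary distribution of $\bar Q$ is $w^\theta_i\propto w_i/\theta_i$, which equals $w$ when $\theta$ is constant. Let
$$J=\alpha\sum_{t\ge1}(1-\alpha)^{t-1}D^t$$
be the diffusion run for a geometric time of mean $1/\alpha$.

**Proposition 2.** $C^{-1}|w^\theta J-w^\theta|_1\le|\bar w-w^\theta|_1\le C|w^\theta J-w^\theta|_1$.

Thus the scores are blurred for about
$$\frac1{\alpha_i}=\frac1{p_i}+\frac{Z_{ii}}{mp_i}$$
steps. The first term, about $n$, is the time between jumps under $Q$. The second is essentially the time needed to find one of the $m$ losers. Slowing the diffusion reduces the distance traveled during the first period, but it lengthens the second.

**Corollary 3.** *Let $t_{\rm mix}=\min\{t\geq1:\max_i(K^t)_{ii}/p_i\le3/2\}$ and $\epsilon=m\,t_{\rm mix}\max_ip_i$. If $\epsilon\le\delta/C$, then for every $\lambda$ we have $|\hat w-p|_1\le C\epsilon$ with probability at least $1-\delta$.*

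So when $\max_i p_i\asymp1/n$ and $m\ll n/t_{\rm mix}$, the estimated scores collapse to the density estimate $p$.

## 5 Sample Complexity of Diffusion RankCentrality

We now remove boundary and density effects by placing $n=N^d$ items on the grid $(N^{-1}\mathbb Z/\mathbb Z)^d$ in the torus $\mathbb T^d$. The dimension is fixed, $\mu$ is uniform, and $w_x\propto f(x)$ for a fixed continuous $f>0$ with $\int f=1$. We use the periodized kernel
$$K_{xy}\propto\sum_{z\in\mathbb Z^d}\exp(-\|x-y+z\|^2/\sigma^2),\qquad 0<\sigma\le1.$$
Here $p$ is uniform, $\theta$ is constant, and (2) holds with $\Lambda=4b$.

Let $2\kappa$ be the variance of one coordinate of a $K$-step, before reduction modulo $1$. Then $\kappa\sim\sigma^2/4$ when $N\sigma\to\infty$. For frequencies $\xi\in\mathbb Z^d\cap(-N/2,N/2]^d$, define
$$\omega(\xi)=2N^2\sum_{j=1}^d\Big(1-\cos\frac{2\pi\xi_j}N\Big),\qquad m_*=\sum_{\xi\ne0}\frac1{\omega(\xi)}.$$
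Comparing sums with integrals gives
$$m_*\sim\begin{cases}1/12,&d=1,\\ (\log n)/(4\pi),&d=2,\\ c_d\,n^{1-2/d},&d\ge3,\end{cases}\qquad c_d=\int_{[0,1]^d}\frac{dy}{2\sum_j(1-\cos2\pi y_j)}.$$

### 5.1 The Continuum Limit

Define the *effective regularization* $\tau=\lambda\kappa/\alpha$. Lemma 9 shows that
$$\Big(1-\frac1m\Big)n\lambda\kappa+\frac{m_*}m\ \le\ \tau\ \le\ n\lambda\kappa+\frac{m_*}m+\frac{(1-\lambda)n\kappa}m.\tag{3}$$
In particular, $\tau\geq m_*/m$ for every tuning. For the plain algorithm,
$$\tau\sim n\kappa+\frac{m_*}{m}\qquad(m\to\infty).$$
The user chooses the first term, and the size of the catalog imposes the second.

Let
$$Ag(x)=2\int_{\mathbb T^d}\frac{g(y)f(x)-g(x)f(y)}{f(x)+f(y)}\,dy,$$
so that $Af=0$. For $0<t<\infty$, let $u_t$ be the continuous weak solution of
$$t\,\Delta u_t+Au_t=0,\qquad\int u_t=1.$$
Existence and uniqueness are part of the next proof. Put $u_\infty=1$ and $h_t=(-\Delta)^{-1}Au_t$, taken with mean zero. For finite $t$ we have $h_t=t(u_t-1)$.

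**Theorem 4.** *Suppose $N,m\to\infty$, $\sigma\to0$ and $\tau\to\tau_0\in(0,\infty]$. Then*
$$\frac1n\sum_x\big|\tau(n\hat w_x-1)-h_{\tau_0}(x)\big|\to0\quad\text{in probability.}$$
*In particular, $n\hat w\to u_{\tau_0}$ in the same sense.*

The proof is in Appendix B. When $\tau_0=\infty$ the scores become flat, but the theorem still describes their order. It is governed by $(-\Delta)^{-1}A1$, a heavily smoothed count of wins minus losses.

### 5.2 The Threshold

Call a pair *misordered* if $w_x<w_y$ and $\hat w_x\geq\hat w_y$.

**Theorem 5.** *Let $N,m\to\infty$.*

*(i) Suppose $m/m_*\to\infty$. Take $\lambda=1$, and choose $\sigma$ so that $n\kappa=1/\log\min(m,n)$. Then $|\hat w-w|_1\to0$ in probability for every $f$. If the level sets of $f$ have measure zero, the fraction of misordered pairs also tends to zero in probability.*

*(ii) Suppose $m=O(m_*)$, and let $\sigma,\lambda\in(0,1]$ depend arbitrarily on $N$, $m$ and $f$. For every nonconstant $f$ there is $c>0$ such that $\mathbb P(|\hat w-w|_1\ge c)\to1$.*

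*(iii) Under the hypotheses of (ii), let*
$$f(x)\propto\begin{cases}2-\cos4\pi x_1,&0\le x_1\le1/2,\\2-\cos8\pi x_1,&1/2\le x_1\le1.\end{cases}$$
*Then there is $c>0$ such that at least $cn^2$ pairs are misordered with probability tending to one.*

The proof is in Appendix C. Part (iii) needs its own argument, since biased scores can still be in the correct order.

**Remark.** If $\sigma\to0$ but $\sigma$ is at least the grid spacing, then $\kappa\gtrsim N^{-2}$, so $\tau\gtrsim\lambda n^{1-2/d}$. By Theorem 4, the plain algorithm is then inconsistent for nonconstant $f$ in every dimension $d\ge2$, however fast $m$ grows. The decay $\lambda=m^{-1/2}$ requires $m\gg n^{2-4/d}$, which for $d\geq3$ is the square of the threshold.

### 5.3 Removing the Threshold

Since $m_*$ is bounded for $d=1$, it helps to discard part of the geometry. The standard Morton order on $[0,1)^d$ lists the points of each dyadic cube consecutively.

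**Corollary 6.** *Let $x_1,\dots,x_n\in[0,1)^d$ be arbitrary features, sorted in Morton order. Let $w_i\propto f(x_i)$ for a fixed continuous $f>0$ on $[0,1]^d$, and let $\mu$ be uniform. Place item $i$ at $i/n$ on the circle, and run the one-dimensional algorithm with the tuning of Theorem 5(i). Then $|\hat w-w|_1\to0$ in probability whenever $m,n\to\infty$.*

The threshold therefore comes from the diffusion and not from a lack of information.

## 6 Conclusion

Uncompared items act on Diffusion RankCentrality as a regularizer that neither the kernel width nor the decay can switch off. On a grid we computed its strength and the resulting sample complexity. Section 4 applies to irregular features satisfying (2), but we have proved the sharp threshold only for the periodic grid with uniform sampling. Random features, and optimal error rates above the threshold, remain open.

# Appendices

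## A Convergence of Regularized RankCentrality

For functions on the items, write $\|g\|_1=\sum_ip_i|g(i)|$. Let $u=\hat w/p$ and $\bar u=\bar w/p$, so that $|\hat w-\bar w|_1=\|u-\bar u\|_1$. The kernel $G(x,y)=Z_{xy}/p_y$ is symmetric. For any symmetric kernel $H$, put
$$H_k=H(\cdot,v_k)-H(\cdot,\ell_k),\qquad \mathcal T_Hg=\sum_{i\ne j}q_{ij}\alpha_ig(i)\big(H(\cdot,j)-H(\cdot,i)\big).$$
Let $a_k=\alpha_{\ell_k}\le\alpha$ and $\psi_k=u(\ell_k)/\theta_{\ell_k}\ge0$. Equation (1) and its analogue for $\bar Q$ become
$$u=1+\frac1m\sum_ka_k\psi_kG_k,\qquad\bar u=1+\mathcal T_G\bar u.\tag{4}$$

**Lemma 7 (Stability).**

*(a) For every row vector $\nu$, $|\nu(\bar Q-I)|_1\le2\Lambda\alpha|\nu|_1$.*

*(b) If $\nu$ sums to zero, then $|\nu|_1\le\Lambda^2\alpha^{-1}|\nu-\nu\bar QD|_1$.*

*(c) If $g=\mathcal T_Gg+e$, then $\|g\|_1\le(1+2\Lambda^3)\|e\|_1$.*

*Proof.* Part (a) follows from $\theta_i\sum_jq_{ij}\le\Lambda\alpha_i$.

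For $j\ne i$, (2) gives $\bar Q_{ij}=\theta_iq_{ij}\ge\Lambda^{-2}\alpha p_j$. Since $q$ has total mass one, we also have $\bar Q_{ii}\ge q_{ji}\ge\Lambda^{-2}\alpha p_i$. Hence $\bar Q\ge\Lambda^{-2}\alpha\Pi$ entrywise. It follows that $|\nu\bar QD|_1\le(1-\Lambda^{-2}\alpha)|\nu|_1$ when $\nu$ sums to zero, which proves (b).

For (c), set $\nu_i=p_i(g-e)(i)$ and $\beta_i=p_ie(i)$. Then $\nu=(\nu+\beta)(\bar Q-I)Z$, so $\nu$ sums to zero. Multiply by $I-D$, and use $Z(I-D)=D-\Pi$ and $(\bar Q-I)\Pi=0$. This gives $\nu-\nu\bar QD=\beta(\bar Q-I)D$. Now apply (a) and (b). ∎

**Lemma 8 (Simple paths).** *Let $W$ be a nonnegative square matrix. Give each directed path or cycle the product of its entries as weight. Suppose the simple cycles, including loops, have total weight at most $1/4$. Then $W$ has spectral radius less than one, and*
$$\big((I-W)^{-1}\mathbf 1\big)_k\le2B_k,$$
*where $B_k$ is the total weight of the simple paths starting at $k$, including the trivial path of weight one.*

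*Proof.* For a principal submatrix $W_U$, expand $\det(I-zW_U)$ over families of disjoint cycles. For $|z|\le1$ this gives
$$|\det(I-zW_U)-1|\le e^{1/4}-1<1/3,$$
which proves the first claim. The classical path expansion of a cofactor reads
$$(I-W)^{-1}_{kj}=\sum_{P:\,k\to j\text{ simple}}\operatorname{weight}(P)\,\frac{\det(I-W_{P^c})}{\det(I-W)},$$
where $P^c$ is the set of indices not on $P$. Each ratio is at most $2$. ∎

### Proof of Theorem 1

We have $Z=\lambda^{-1}\big[(1-\lambda)(I-\Pi)+\sum_{t\ge1}(K^t-\Pi)\big]$. Therefore $G=R+S-r/\alpha$, where $r=r_T$ and
$$R(x,y)=\frac{(1-\lambda)\delta_{xy}+\sum_{t=1}^T(K^t)_{xy}}{\lambda p_y},\qquad S(x,y)=\frac1\lambda\sum_{t>T}\Big(\frac{(K^t)_{xy}}{p_y}-1\Big).$$
The kernel $R$ is symmetric and nonnegative, with $\alpha\sum_yp_yR(x,y)=r$ for every $x$. The kernel $S$ is positive semidefinite, so $\alpha|S(x,y)|\le s:=s_T$.

Primes denote the same objects at time $T'$. We have $s\le s'\le\eta\sqrt m\le m/2$ and $r'\le r$. Comparing the sums defining $S$ and $S'$ gives
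$$\alpha\|S'(\cdot,y)\|_1\le2r+s.\tag{5}$$

Put $M=1+\frac1m\sum_k\psi_k$ and $F=1+\frac1m\sum_ka_k\psi_kS_k$. By (4),
$$u=F+\frac1m\sum_ka_k\psi_kR_k.\tag{6}$$
Evaluate (6) at $\ell_j$, and use $a_jG(\ell_j,\ell_j)/m=1-\theta_{\ell_j}$. We obtain
$$(1+\epsilon_j)\psi_j=F(\ell_j)+\frac1m\sum_ka_k\psi_kR(\ell_j,v_k)-\frac1m\sum_{k\ne j}a_k\psi_kR(\ell_j,\ell_k),\tag{7}$$
where $\epsilon_j=a_j\big(r/\alpha-S(\ell_j,\ell_j)\big)/m\in[-s/m,\,r/m]$. Both identities also hold with primes.

We will use the following *forest bound*. Consider a product of factors $\alpha R$ and $\alpha R'$, evaluated at pairs of the variables $\ell_1,v_1,\dots,\ell_m,v_m$. Suppose these pairs form a forest and involve at most $t$ comparisons. Then the expectation is at most $\Lambda^t$ times the product of the corresponding numbers $r$ and $r'$. To see this, bound the law of each comparison by $\Lambda\,p\otimes p$, and integrate out leaves one at a time.

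**Step 1: An a priori bound.** Let $W_{jk}=2\alpha R(\ell_j,v_k)/m$. Drop the last sum in (7), and use $\|F\|_\infty\le(1+2s)M$. This gives, entrywise,
$$\psi\le2(1+2s)M\mathbf 1+W\psi.$$
In the weight of a simple path or cycle of $W$, each variable occurs at most once. By the forest bound, the expected total weight of the simple cycles is at most $\sum_{t\ge1}(2\Lambda r)^t\le4\Lambda r$. Since $r\le\delta/C$, Lemma 8 applies with probability at least $1-\delta/4$. On that event,
$$\psi_k\le4(1+2s)MB_k.\tag{8}$$

**Step 2: Short-time interactions.** Let $\mathcal E=\frac1m\sum_j|\psi_j-F'(\ell_j)|$. The primed version of (7), together with (8), gives
$$\mathcal E\le\frac{r'+s'}mM+4(1+2s)MY,$$
where
$$Y=\frac\alpha{m^2}\sum_{j,k}\big[R'(\ell_j,v_k)+\mathbf 1_{j\ne k}R'(\ell_j,\ell_k)\big]B_k.$$
The factors of a simple path starting at $k$ form a matching between $\ell$-variables and $v$-variables, and this matching does not use $v_k$. Adding the edge $\{\ell_j,v_k\}$ leaves a forest. So does adding $\{\ell_j,\ell_k\}$ with $j\ne k$.

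There are at most $m^t$ such paths with $t$ edges, and each resulting product involves at most $t+2$ comparisons. Hence
$$\mathbb EY\le2\Lambda^2r'\sum_{t\ge0}(2\Lambda r)^t\le4\Lambda^2r'.$$
By Markov's inequality, outside a further event of probability $\delta/4$,
$$(1+s)\,\mathcal E\le CM\eta.\tag{9}$$

**Step 3: Long-time interactions.** Write $\alpha S'(x,y)=\Phi(x)^T\Phi(y)$, with $\|\Phi(x)\|^2\le s'$. Then $F'=1+\Phi^T\zeta$ for a random vector $\zeta$ with $\|\zeta\|\le2\sqrt{s'}M$. The matrices
$$X_k=\frac{a_k}\alpha\big(\Phi(v_k)-\Phi(\ell_k)\big)\,\big(1,\ \Phi(\ell_k)^T\big)$$
are i.i.d., with Frobenius norm at most $2\sqrt{s'(1+s')}$. By second moments and Markov's inequality, outside a further event of probability $\delta/2$,
$$\Big\|\frac1m\sum_kX_k-\mathbb EX_1\Big\|_F\le\frac8\delta\sqrt{\frac{s'(1+s')}m},\qquad\Big\|\frac1m\sum_k\Phi(\ell_k)-\mathbb E\Phi(\ell_1)\Big\|\le\frac4\delta\sqrt{\frac{s'}m}.\tag{10}$$

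**Step 4: Closing the estimates.** The primed version of (6) gives $\|u-F'\|_1\le2r'M$. Since $\|u\|_1=1$, we get $\|F'\|_1\le1+2r'M$. By (2) and the second bound in (10),
$$M\le1+\mathcal E+\frac1m\sum_kF'(\ell_k)\le1+\mathcal E+\Lambda\|F'\|_1+CM\eta\le1+\Lambda+CM\eta.$$
As $\eta$ is small, it follows that
$$M\le2(1+\Lambda).\tag{11}$$

Next, write $F'=1+\mathcal T_GF'+e_1+e_2+e_3$, where
$$e_1=\frac1m\sum_ka_k\big(\psi_k-F'(\ell_k)\big)S'_k,\qquad e_2=\frac1m\sum_ka_kF'(\ell_k)S'_k-\mathcal T_{S'}F',\qquad e_3=-\mathcal T_{R'}F'.$$
By (5) and (9), $\|e_1\|_1\le2(2r+s)\mathcal E\le C\eta$. Also,
$$e_2(x)=\Phi(x)^T\Big(\frac1m\sum_kX_k-\mathbb EX_1\Big)\binom1\zeta,$$
so (10) gives $\|e_2\|_\infty\le C\eta$. Finally, $\|e_3\|_1\le2\Lambda r'\|F'\|_1\le C\eta$.

Subtract the equation for $\bar u$ in (4), and apply Lemma 7(c). This gives $\|F'-\bar u\|_1\le C\eta$. Together with $\|u-F'\|_1\le C\eta$, it proves the theorem. ∎

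### Proof of Proposition 2

Let $g=w^\theta J$. Since $J=\alpha D(I-(1-\alpha)D)^{-1}$, we have $g(I-D)=\alpha(w^\theta-g)D$. Using $w^\theta\bar Q=w^\theta$,
$$g-g\bar QD=\alpha(w^\theta-g)D-(g-w^\theta)(\bar Q-I)D.$$
Apply Lemma 7(a), and then Lemma 7(b) with $\nu=g-\bar w$. We get $|g-\bar w|_1\le C|g-w^\theta|_1$, and the upper bound follows.

For the lower bound, note that
$$\bar w(I-D)=(\bar w-w^\theta)(\bar Q-I)D,\qquad I-J=(I-D)\big(I-(1-\alpha)D\big)^{-1}.$$
The last inverse has $\ell_1$ operator norm $1/\alpha$. Hence $|\bar w-\bar wJ|_1\le2\Lambda|\bar w-w^\theta|_1$. Since $J$ is stochastic, $|w^\theta-w^\theta J|_1\le(2+2\Lambda)|\bar w-w^\theta|_1$. ∎

### Proof of Corollary 3

The hypothesis forces $p_i\le1/2$. Since $\lambda Z_{ii}\ge(1-\lambda)(1-p_i)$, we have $\lambda/\theta_i\ge1/(2m)$, and so
$$\alpha/\lambda\le2m\max_ip_i.\tag{12}$$
By positive semidefiniteness, $\max_{x,y}|(K^t)_{xy}/p_y-1|$ is attained on the diagonal. This quantity is nonincreasing and submultiplicative in $t$, so its sum over $t>t_{\rm mix}$ is at most $t_{\rm mix}$.

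Taking $T=T'=t_{\rm mix}$ gives $r,s\le4\epsilon$, so the hypotheses of Theorem 1 hold. By (4) and (11), $\|u-1\|_1\le2M(r+s)\le C\epsilon$. ∎

## B Convergence on the Grid

From now on, constants may depend on $d$ and $f$. Let $\hat K(\xi)$ be the Fourier multiplier of $K$. The operator $\Gamma=\lambda\kappa Z$ has multiplier
$$\gamma(\xi)=\kappa\Big(\frac1{1-\hat K(\xi)}-\lambda\Big)\quad(\xi\ne0),\qquad\gamma(0)=0.$$

**Lemma 9.** *We have $\kappa\le\sigma^2/2$. For $\xi\neq0$,*
$$0<\hat K\le e^{-\kappa\omega},\qquad \frac1\omega-\lambda\kappa\le\gamma\le\frac1\omega+(1-\lambda)\kappa.$$
*Inequality (3) holds. For $\epsilon\in(0,1]$ and $T=\lceil\epsilon/\kappa\rceil$,*
$$r_T\le\frac{\epsilon+2\kappa}\tau,\qquad s_T\le\frac{C\epsilon^{-d/2}}\tau.\tag{13}$$

*Proof.* Put $\rho=e^{-1/(N\sigma)^2}$. Jacobi's triple product identity states that
$$\sum_{z\in\mathbb Z}\rho^{z^2}e^{izy}=\prod_{t\ge1}(1-\rho^{2t})(1+2\rho^{2t-1}\cos y+\rho^{4t-2}).$$
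Therefore
$$\hat K(\xi)=\prod_{j=1}^d\prod_{t\ge1}\Big[1-\beta_t\Big(1-\cos\frac{2\pi\xi_j}N\Big)\Big],\qquad\beta_t=\frac{2\rho^{2t-1}}{(1+\rho^{2t-1})^2}<\frac12.$$
Differentiating the one-dimensional product twice at zero gives $2N^2\kappa=\sum_t\beta_t$. This sum is at most $2\rho/(1-\rho^2)\le(N\sigma)^2$.

The product formula also gives $\hat K>0$ and $1-\kappa\omega\le\hat K\le e^{-\kappa\omega}$. Thus
$$\frac1{\kappa\omega}\le\frac1{1-\hat K}\le1+\frac1{\kappa\omega},$$
which proves the bounds on $\gamma$. Since $1/\alpha=n+\operatorname{tr}(Z)/m$, we have $\tau=n\lambda\kappa+m^{-1}\sum_\xi\gamma(\xi)$, and (3) follows.

Finally, $\alpha/\lambda=\kappa/\tau$ gives the bound on $r_T$. Using $\omega(\xi)\ge16\|\xi\|^2$,
$$s_T=\frac\kappa\tau\sum_{\xi\ne0}\frac{\hat K^{T+1}}{1-\hat K}\le\frac1\tau\sum_{\xi\ne0}\frac{e^{-\epsilon\omega}}\omega\le\frac{C\epsilon^{-d/2}}\tau.\qquad∎$$

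### Proof of Theorem 4

Note that $\kappa\to0$. Fix $\delta$, and choose $\epsilon$ so small that $T=\lceil\epsilon/\kappa\rceil$ eventually satisfies $r_T\le\delta/C$. Take $T'=\lceil\epsilon'/\kappa\rceil$ with $\epsilon'\le\epsilon$. By (13),
$$\limsup\tau\eta\le\delta^{-1}\big(1+C\epsilon^{-d/2}/\tau_0\big)^2\epsilon'.$$
This can be made arbitrarily small, and $\tau$ is bounded away from zero. Theorem 1 therefore gives $\tau\|u-\bar u\|_1\to0$ in probability.

It remains to find the limit of $\bar u$. We have $\mathcal T_G=\tau^{-1}\Gamma A_n$, where
$$A_ng(x)=\frac2{n-1}\sum_y\frac{g(y)f(x)-g(x)f(y)}{f(x)+f(y)}.$$
The operators $A_n$ are uniformly bounded in $\|\cdot\|_1$. So are the operators $\Gamma$: their norm is at most $\tau(2r_T+s_T)$, which is bounded by (13) with $\epsilon=1$.

Let $\mathcal G=(-\Delta)^{-1}$ denote convolution with the mean-zero Green function of the torus. This function is integrable, so $\mathcal G$ is compact on $C(\mathbb T^d)$. For every continuous $g$, restricted to the grid,
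$$\|\Gamma A_ng-\mathcal GAg\|_1\to0.\tag{14}$$
Indeed, $A_ng-Ag\to0$ uniformly. We may approximate $Ag$ uniformly by trigonometric polynomials, and $\gamma(\xi)\to1/(4\pi^2\|\xi\|^2)$ for each fixed $\xi\ne0$.

Suppose $\tau_0<\infty$ and a continuous $g$ satisfies $g=\tau_0^{-1}\mathcal GAg$. Then (14) and Lemma 7(c) force $g=0$. By the Fredholm alternative, $g=1+\tau_0^{-1}\mathcal GAg$ has a unique continuous solution. This is $u_{\tau_0}$.

For every $\tau_0\in(0,\infty]$, (14) now gives $\|u_{\tau_0}-1-\mathcal T_Gu_{\tau_0}\|_1\to0$. Lemma 7(c) yields $\|\bar u-u_{\tau_0}\|_1\to0$. Hence
$$\tau(\bar u-1)=\Gamma A_n\bar u\to\mathcal GAu_{\tau_0}=h_{\tau_0}$$
in $\|\cdot\|_1$. ∎

## C Proof of the Threshold

### Proof of Theorem 5(i)

Let $L=\log\min(m,n)$. The required $\sigma$ exists for large $N$, because $\kappa$ is continuous in $\sigma$ and tends to zero with it. We have $1/L\le\tau\le1/L+m_*/m$, so $\tau\to0$. Also $\kappa/\tau\le1/n$.

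Apply (13) with $\epsilon=L^{-2}$ for $T$, and with $\epsilon=L^{-2d-4}$ for $T'$. Then
$$r_T\le\frac1L+\frac2n,\qquad s_T\le CL^{d+1},\qquad r_{T'}\le L^{-2d-3}+\frac2n,\qquad s_{T'}\le CL^{(d+1)^2}.$$
Thus $r_T\to0$ and $\eta\to0$ for fixed $\delta$. By Theorem 1, $|\hat w-\bar w|_1\to0$ in probability.

A $J$-step is a random translation $X$ with $\mathbb E\|X\|^2=2d\kappa/\alpha=2d\tau$. Proposition 2 gives
$$|\bar w-w|_1\le C\,\mathbb E\sum_x|w_{x+X}-w_x|,\tag{15}$$
which tends to zero by uniform continuity of $f$.

For each $\epsilon>0$, it follows that only $o(n^2)$ pairs with $|f(x)-f(y)|>\epsilon$ are misordered, in probability. If the level sets are null, the limiting fraction of the remaining pairs tends to zero with $\epsilon$. ∎

### Proof of Corollary 6

The bound on $|\hat w-\bar w|_1$ above used the scores only through $b$. In dimension one, $m_*$ is bounded, so $\tau\to0$.

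The dyadic cubes of level $j$ divide the circle into at most $2^{jd}$ arcs. Translation by $X$ moves at most a fraction $2^{jd}|X|$ of the items to a different arc. Let $o_j$ be the largest oscillation of $f$ on one such cube. The right side of (15) is then at most $C(o_j+2^{jd}\sqrt\tau)$. Let $\tau\to0$, and then $j\to\infty$. ∎

### Proof of Theorem 5(ii)

Here $m=o(n)$, and (3) bounds $\tau$ away from zero. Arguing by contradiction along subsequences, it suffices to prove (ii) and (iii) when $\sigma\to\sigma_0\in[0,1]$ and $\tau\to\tau_0\in(0,\infty]$.

If $\sigma_0=0$, Theorem 4 gives $n\hat w\to u_{\tau_0}$. This limit differs from $f$. Otherwise $Af=0$ and $u_{\tau_0}=1+\tau_0^{-1}\mathcal GAu_{\tau_0}$ would give $f=1$.

If $\sigma_0>0$, then $\kappa\to\sigma_0^2/4$, and $t_{\rm mix}$ is bounded by Lemma 9. Corollary 3 gives $n\hat w\to1\ne f$. ∎

### Proof of Theorem 5(iii)

**The limiting order.** We first show that an increasing affine transform of $\hat w$ converges to a continuous function $h$. Convergence here means that, for every $\epsilon>0$, the fraction of items with error above $\epsilon$ tends to zero in probability.

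If $\sigma_0=0$, Theorem 4 gives this with $h=h_{\tau_0}$.

If $\sigma_0>0$, use Appendix A with $T=T'=0$. By (12) and Lemma 9, $r,s=O(m/n)\to0$. We have $\|F-1\|_\infty\le2sM$, so (9) and (11) give $\frac1m\sum_k|\psi_k-1|\to0$ in probability.

The kernel $\lambda S(x,y)$ converges uniformly to $g(x-y)$, where
$$\hat g(0)=0,\qquad\hat g(\xi)=\big(e^{\pi^2\sigma_0^2\|\xi\|^2}-1\big)^{-1}\quad(\xi\neq0).$$
This follows from convergence of each Fourier coefficient and the domination $\hat K\le e^{-\kappa\omega}$. By the law of large numbers,
$$\frac\lambda\alpha(F-1)=\frac1m\sum_k\psi_k\,\lambda S_k\ \to\ h:=g*A1$$
in $\|\cdot\|_1$, in probability. Since $R$ is diagonal, (6) gives $u=F$ outside the at most $2m=o(n)$ compared items. This proves the convergence.

The value $A1(x)$ is strictly increasing in $f(x)$, so $A1$ is nonconstant. The coefficients $\hat g(\xi)$ are nonzero for $\xi\neq0$ and have Gaussian decay. Thus $h$ is nonconstant and real analytic when $\sigma_0>0$.

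**The limiting order is wrong.** In both cases, translation invariance and uniqueness show that $h$ depends only on $x_1$. We regard $f$ and $h$ as periodic functions of one variable. Suppose that
$$f(x)<f(y)\ \Longrightarrow\ h(x)\le h(y).\tag{16}$$
Every $y\in(0,1/2)\setminus\{1/4\}$ is a limit of points with larger $f$, and also of points with smaller $f$. By (16) and continuity, $f(x)=f(y)$ then implies $h(x)=h(y)$. Since $f(1/2+y/2)=f(y)$, we conclude that
$$h(1/2+y/2)=h(y),\qquad0\le y\le1/2.\tag{17}$$

If $\sigma_0>0$, analyticity extends (17) to all real $y$. Iterating the contraction $y\mapsto1/2+y/2$ shows that $h$ is constant, a contradiction.

If $\sigma_0=0$, then $-h''=Au_{\tau_0}$ with $u_{\tau_0}=1+h/\tau_0$. In particular $h\in C^2$, and $h''(x)$ is determined by the pair $(f(x),h(x))$. Hence $h''(1/2+y/2)=h''(y)$ on $[0,1/2]$. Differentiating (17) twice gives instead $h''(1/2+y/2)=4h''(y)$. Therefore $h''=0$ on $[0,1/2]$.

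A dense set of points share their values of $f$ and $h$ with a point of $(0,1/2)\setminus\{1/4\}$, so $h''=0$ everywhere. As $h$ is periodic with mean zero, $h=0$. Then $u_{\tau_0}=1$ and $A1=0$, again a contradiction.

Thus (16) fails. By continuity, there are open boxes $U,V\subset\mathbb T^d$ with
$$\sup_Uf<\inf_Vf,\qquad\inf_Uh>\sup_Vh.$$
Each box contains a positive fraction of the items. With probability tending to one, at least half of the pairs in $U\times V$ are misordered. ∎
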